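\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\qm}{q_{\max}}

\begin{document}
\title{Throughput Optimal Routing without Negative Prices in Blockchain Based Payment Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channel networks such as Lightning let users transact without recording every payment on a Blockchain. Channels post nonnegative fees, and senders look for cheap paths. In the two-sided queue model of Varma and Maguluri, however, the known throughput optimal algorithm uses negative weights, which make path selection NP-hard. They asked for a low-complexity, distributed alternative, and whether the negative weights can simply be dropped.

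We study these questions in their model, with i.i.d.\ demand and all loop-free paths allowed. Each direction of a channel charges $f(q)$, where $q$ is its own backlog, and queued requests are settled on chain after a random timeout. For smooth, positive, nondecreasing, log-concave $f$, we prove that cheapest path routing is throughput optimal on every network if and only if $f'(q)/f(q)\to0$ and $qf'(q)/f(q)$ is unbounded. Thus $e^{\sqrt{1+q}}$ is throughput optimal, while $(1+q)^d$ and $e^q$ are not. A fee of degree $d$ fails on a network of $48d$ agents loaded to an arbitrarily small fraction of its capacity. We also show that the heuristic that takes a shortest path after truncating the negative weights can be unstable at arbitrarily small load, for every fixed value of its tuning parameter.
\end{abstract}

\section{Introduction}
A public Blockchain can record only a small number of transactions per second. Payment channel networks such as Lightning \cite{lightning} work around this limit. Two agents, Alice and Bob, lock funds in a joint account, called a channel, and pay each other by changing their shares of it. If Bob also has a channel with Chris, then Alice can pay Chris through Bob. A channel carries a limited volume per unit time, and in the long run it must carry the same volume in both directions. Any excess has to be settled on the Blockchain. This is called on-chain rebalancing, and a good routing algorithm should need very little of it.

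Varma and Maguluri \cite{vm} modeled each channel as a two-sided queue, in which a request is served by pairing it with a request in the opposite direction. They identified the demands that can be sustained with arbitrarily little on-chain rebalancing, and gave a MaxWeight algorithm that sustains all of them. If requests from Alice to Bob have piled up, their algorithm charges for that direction and pays a reward for the opposite one. Such rewards arise naturally, since balance is an equality constraint and its Lagrange multiplier can have either sign.

The rewards are also the obstacle to using the algorithm. Finding a cheapest loop-free path under signed weights is NP-hard, and senders in deployed networks run shortest path searches on nonnegative fees. For large networks, \cite{vm} therefore replaces each weight by its positive part. It leaves open whether this heuristic is throughput optimal, and whether some low-complexity, distributed, closed loop algorithm is.

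This paper asks when nonnegative fees are enough. We consider the simplest such mechanism: each direction of a channel posts a fee that depends only on its own backlog, and each sender takes a cheapest path. For ordinary queues, a fee equal to the backlog is the standard throughput optimal choice. For two-sided queues, we show that it can fail at an arbitrarily small load, and so can every power of the backlog. A fee that grows fast enough to be unlike any power, but slower than any exponential, achieves the whole capacity region.

\textbf{Main Contributions:} All results are for the model of Section~\ref{sec:model}. Demand is i.i.d.\ and does not react to fees, and all loop-free paths are allowed.
\begin{enumerate}
\item With on-chain rebalancing by random timeouts, we characterize the smooth, positive, nondecreasing, log-concave fee functions that are throughput optimal on every network (Theorem~\ref{thm:main}). This gives a throughput optimal algorithm that needs one run of Dijkstra's algorithm per payment, no knowledge of the demand, and no coordination between channels.
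\item With an exponential fee tuned to a target on-chain rate $\epsilon$, the mean backlog is $O(\epsilon^{-1}\log(1/\epsilon))$ for each demand in the capacity region (Corollary~\ref{cor}). The bound in \cite{vm} is $O(\epsilon^{-2})$.
\item For every fixed value of its parameter $\alpha$, the shortest path heuristic of \cite{vm}, with its own rebalancing rule, is not throughput optimal. It guarantees no positive fraction of the capacity region (Theorem~\ref{thm:heur}).
\item When payments are small relative to channel funds, the same fees forward every payment atomically on arrival, with little more collateral than the capacity region itself requires (Proposition~\ref{prop:atomic}).
\end{enumerate}

\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the $\ell_1$ norm, and $[a]^+=\max\{a,0\}$. For a function $U$ of the state, $\Delta U$ is its change in one time slot, and $\E_\q$ is expectation given the current state $\q$. The letter $C$ denotes constants that depend only on the network and the arrival distribution, and may change from line to line.

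\section{Related Work}
We discuss, in turn, routing with signed prices, balance-dependent fees, and nonlinear weights in other networks.

The closest work is \cite{vm}, whose model and capacity region we adopt. The fluid formulation and the role of circulations come from Spider \cite{spider}. Sankagiri and Hajek \cite{debt} prove convergence of a pricing protocol for deterministic elastic demand on given sets of paths, and they stress that their prices must be allowed to be negative. Celer \cite{celer} gives a distributed backpressure algorithm with a throughput guarantee. It forwards funds hop by hop using per-destination queues, and does not choose a loop-free path when a payment arrives.

Fees that depend on the balance of a channel are proposed in \cite{merchant,fence,pickhardt}. Fence \cite{fence} uses exponential fees and proves a competitive ratio for unidirectional networks. It also shows that no meaningful worst-case ratio exists for bidirectional channels. Pickhardt \cite{pickhardt} shows that linear asymmetric fees tend to deplete channels, and suggests convex fees as a remedy. Control of a single channel is studied in \cite{papadis,bienkowski}. We know of no earlier proof that nonnegative local fees achieve the capacity region of a general network.

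MaxWeight originates in \cite{te}. For ordinary queues it stays throughput optimal under a wide class of weight functions, including powers \cite{esp}. Exponential weights are classical in online routing \cite{aap,aafpw} and in scheduling \cite{exprule}, and our soft maximum potential is modeled on those analyses. We also use the fact that the net position of an agent does not depend on the routes chosen, which is basic in credit networks \cite{dandekar}. Our counterexamples are related in spirit to the bistability of alternative routing in loss networks \cite{ghk}. What is specific to two-sided queues is that an expensive channel may be idle. We show that steep fees overcome this and that flatter fees do not.

\section{Model and Definitions}\label{sec:model}
We recall the model of \cite{vm} and then its notion of throughput optimality.

\subsection{The Model}
A network is a connected graph $G(V,E)$ with $n=|V|$ agents and $m=|E|$ directed edges. Each edge $e=(u,v)$ comes with its reverse $\bar e=(v,u)$. The two form a channel with integer capacity $c_e=c_{\bar e}\ge1$, and $c_{\max}$ is the largest capacity. Let $P_{ij}$ be the set of all loop-free paths from $i$ to $j$. In slot $t$, a payment of value $a_{ij}(t)\in\mathbb{Z}_+$ from $i$ to $j$ arrives.

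\begin{assumption}\label{ass}
The arrivals are i.i.d.\ over time and independent across pairs. They have means $\lambda_{ij}$ and finite variances, $\Prob[a_{ij}=0]>0$, and $\Lambda=\sum_{i\ne j}\lambda_{ij}>0$.
\end{assumption}

The condition $\Prob[a_{ij}=1]>0$, used in \cite{vm} for irreducibility, is not imposed. Some pairs have no demand in our counterexamples.

Each edge has a queue of length $q_e(t)$. A payment routed on a path is added to every queue of that path, and $y_e(t)$ is the total added to $e$ in slot $t$. A channel serves equal amounts in its two directions, and $r_e(t)$ further units are settled on chain:
\begin{align}
s_e(t)&=\min\{q_e(t),q_{\bar e}(t),c_e\},\label{eq:s}\\
q_e(t+1)&=q_e(t)+y_e(t)-s_e(t)-r_e(t).\label{eq:q}
\end{align}
The imbalance of an edge is $z_e=q_e-q_{\bar e}$. The net position of agent $u$ is $x_u=\sum_{(u,v)\in E}z_{(u,v)}$. We write $\qm=\max_eq_e$.

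\subsection{Stability and Capacity Region}
The on-chain rate of an algorithm is the long run average of $\sum_er_e(t)$.

\begin{definition}[Stability]
A family of algorithms weakly stabilizes the network if, for every $\epsilon>0$, some member has on-chain rate at most $\epsilon$ almost surely and keeps the laws of $\|\q(t)\|$ tight. It strongly stabilizes the network if that member can be chosen to make $\q(t)$ a positive recurrent Markov chain on the states reachable from $\mathbf 0$.
\end{definition}

Let $\CC$ be the set of $\vlam$ for which there are path flows $\phi_p\ge0$ with $\sum_{p\in P_{ij}}\phi_p=\lambda_{ij}$, whose edge loads $y^*_e=\sum_{p\ni e}\phi_p$ satisfy
\begin{equation}\label{eq:C}
y^*_e=y^*_{\bar e}\le c_e\qquad\forall e\in E.
\end{equation}
This is the capacity region identified in \cite[Proposition~1 and Theorem~1]{vm}. Every $\vlam\in\CC$ is a circulation, that is, $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for all $i$.

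\begin{definition}[Throughput Optimality]
A family is throughput optimal on a network if it weakly stabilizes every arrival process that satisfies Assumption~\ref{ass} and has $\vlam\in\CC$.
\end{definition}

A circulation routed on a spanning tree is balanced on each channel, because equal volumes cross each cut in the two directions. Its loads are at most $\Lambda$. Hence, for a circulation $\vlam$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:tree}
c_e\ge\Lambda/\gamma\text{ on a spanning tree}\ \Longrightarrow\ \vlam\in\gamma\,\CC.
\end{equation}

\section{Throughput Optimal Routing}
We now state the algorithm and determine the fee functions for which it is throughput optimal.

\subsection{Routing Algorithm}
\begin{definition}[Fee Function]\label{def:fee}
A fee function is a continuously differentiable, nondecreasing, log-concave function $f:[0,\infty)\to(0,\infty)$. Its growth rate $h=f'/f$ is nonnegative and nonincreasing. Its elasticity at $\ell$ is $\ell h(\ell)$.
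\end{definition}

\begin{algorithm}
\caption{Cheapest Path Routing with Timeouts}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} fee function $f$, $\delta\in(0,1)$
\STATE \textbf{Input:} $\q(t)$, $\mathbf a(t)$
\FOR{each pair $i\ne j$}
\STATE choose $p\in P_{ij}$ minimizing $\sum_{e\in p}f(q_e(t))$, breaking ties by a fixed rule
\STATE route $a_{ij}(t)$ on $p$
\ENDFOR
\FOR{each edge $e$, independently}
\STATE $r_e(t)\sim\mathrm{Binomial}\big(q_e(t)+y_e(t)-s_e(t),\,\delta\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The fees are positive, so a cheapest path can be found by Dijkstra's algorithm or by distributed Bellman--Ford. The rebalancing rule gives each queued unit a geometric timeout with mean $1/\delta$, after which it is settled on chain. Both the fee and the timeouts of an edge use only its own queue.

For every $f$ and $\delta$, the chain is positive recurrent (Appendix~\ref{app:prelim}). Let $\bar q(\delta)$ and $\bar r(\delta)$ be the stationary means of $\|\q\|$ and $\sum_er_e$. The second is the almost sure on-chain rate, and
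\begin{equation}\label{eq:rate}
\bar r(\delta)=\frac{\delta}{1-\delta}\,\bar q(\delta)\ \ge\ \delta\Lambda .
\end{equation}
For fixed $f$, the family indexed by $\delta$ therefore stabilizes the network, in either sense, exactly when $\inf_\delta\bar r(\delta)=0$.

\subsection{Throughput Optimality}
The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $f$ be a fee function. The family of algorithms in Algorithm~\ref{alg}, indexed by $\delta$, is throughput optimal on every network if and only if
\begin{equation}\label{eq:cond}
\lim_{\ell\to\infty}h(\ell)=0\qquad\text{and}\qquad\sup_{\ell\ge0}\ \ell h(\ell)=\infty .
\end{equation}
\end{theorem}

Sufficiency comes from a bound that holds for all fee functions.

\begin{theorem}\label{thm:bound}
Let $\vlam\in\CC$ and $K=2n\Lambda$. For every fee function, every $\delta\le1/2$ and every $R\ge2c_{\max}$, Algorithm~\ref{alg} satisfies $\bar r(\delta)\le2\delta\bar q(\delta)\le CB$, where
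\begin{equation}\label{eq:B}
B=\delta R+\frac1R+h(R)+\big(1+h(0)\big)e^{-Rh(K/\delta)/(2m)}.
\end{equation}
The constant $C$ does not depend on $f$, $\delta$ or $R$.
\end{theorem}

If the fee may depend on the target on-chain rate, Theorem~\ref{thm:bound} also gives a good backlog.

\begin{corollary}\label{cor}
Let $\vlam\in\CC$. For all small $\epsilon>0$, there are $\delta,\kappa>0$ such that Algorithm~\ref{alg} with $f(\ell)=e^{\kappa\ell}$ has on-chain rate at most $\epsilon$ and mean backlog at most $C\epsilon^{-1}\log(1/\epsilon)$.
\end{corollary}

Necessity comes from the next two propositions, one for each condition in \eqref{eq:cond}.

\begin{proposition}\label{prop:flat}
Suppose that $\ell h(\ell)\le d$ for all $\ell$, where $d\ge1$ is an integer. For every $\gamma\in(0,1]$, there is a network with $48d$ agents and Poisson arrivals such that $\vlam\in\gamma\,\CC$ and $\inf_\delta\bar r(\delta)>0$.
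\end{proposition}

\begin{proposition}\label{prop:steep}
Suppose that $\lim_{\ell\to\infty}h(\ell)>0$. There is a network with three agents and Poisson arrivals such that $\vlam\in\CC$ and $\inf_\delta\bar r(\delta)>0$.
\end{proposition}

The proofs are in the appendix. The key step for Theorem~\ref{thm:bound} is the following lemma, which takes the place of the duality argument in \cite[Lemma~1]{vm}.

\begin{lemma}\label{lem:bypass}
Let $\vlam\in\CC$. In every state with $\|\x\|\le\qm/4$ and $c_{\max}\le\qm/4$, Algorithm~\ref{alg} satisfies
\[
\sum_{e\in E}f(q_e)\big(\E_\q[y_e]-s_e\big)\le n^2\Lambda\, f\Big(\big(1-\tfrac1{2m}\big)\qm\Big).
\]
\end{lemma}

\begin{proof}[Sketch of the Proof]
If every edge were served at its full capacity, the left side would be at most zero, as for ordinary queues. The trouble comes from a long queue whose reverse queue is nearly empty. Such an edge has a large imbalance. Since the net positions are small, every cut that it crosses has another edge with an imbalance of the opposite sign. This yields a detour on which all queues are shorter than $\qm$ by a fixed factor.
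\end{proof}

\begin{proof}[Sketch of the Proof of Theorem~\ref{thm:bound}]
There are three steps.
\begin{itemize}
\item Routing and service do not affect $\x$, and timeouts shrink its mean. So $\x$ is of order $\delta^{-1/2}$.
\item We take a soft maximum $U$ of the queue lengths whose gradient is proportional to the fees. When $U$ is large compared with $\|\x\|$, Lemma~\ref{lem:bypass} applies. Large elasticity makes its right side negligible compared with $f(\qm)$, and a small growth rate makes the second order terms negligible.
\item The timeouts then give $U$ a negative drift. We conclude by setting to zero the stationary drift of $([U-4m\|\x\|-2mR]^+)^2$.\qedhere
\end{itemize}
\end{proof}

\section{The Fluid Analysis}\label{sec:fluid}
This section explains why bounded elasticity fails. The fluid model is only used as motivation. The network and Lemma~\ref{lem:graph} are used in the proof of Proposition~\ref{prop:flat}.

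\subsection{The Fluid Model}
Suppose that $\delta$ is small and $\q\approx\vxi/\delta$. Then $\xi_e$ is the rate of timeouts on $e$, so an equilibrium with edge loads $\mathbf y$ satisfies
\[
\xi_e=\big[y_e-\min\{y_{\bar e},c_e\}\big]^+,
\]
and $\mathbf y$ uses only cheapest paths. For ordinary queues, $\xi_e>0$ would imply $y_e>c_e$. A channel, in contrast, can have $\xi_e>0$ while nearly all of its capacity is unused. It then repels traffic in one direction. A reward would attract traffic in the other direction and clear the queue, but a low positive fee may attract none.

\subsection{A Bad Equilibrium}
Let $L=8d$. The agents are $u_i$ and $v_i$, with indices modulo $3L$. There is a channel between $u_i$ and $v_{i+j}$ in two cases.
\begin{itemize}
\item For $j\in\{0,1\}$ it is \emph{wide}, with capacity $\lceil\Lambda/\gamma\rceil$. The demand is $1$ from $u_i$ to $v_{i+j}$, and $0$ in reverse.
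\item For $j\in\{3,\dots,L+2\}$ it is \emph{thin}, with capacity $1$. The demand is $2$ from $u_i$ to $v_{i+j}$, and $2+2/L$ in reverse.
\end{itemize}
There is no other demand. Call the $v$-to-$u$ edges of the wide channels \emph{free}, and all other edges \emph{paid}. The pairs with positive demand are exactly the paid edges.

\begin{lemma}\label{lem:graph}
In this network $\vlam\in\gamma\,\CC$. For each paid edge, every other path from its tail to its head contains at least two paid edges.
\end{lemma}
\begin{proof}
Each agent sends and receives at rate $2L+2$, and the wide channels form a Hamiltonian cycle. So \eqref{eq:tree} applies.

The graph is bipartite, so an alternative path has odd length at least three. All its $u$-to-$v$ edges are paid. If it has only one paid edge, it therefore leads from some $v_{i+j}$ to $u_i$, with $3\le j\le L+2$, by a free edge, a paid edge and a free edge. Let their offsets be $a\in\{0,1\}$, $j'\in[0,L+2]$ and $b\in\{0,1\}$. Then $j+j'\equiv a+b\pmod{3L}$. This is impossible, since $3\le j+j'\le2L+4<3L$.
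\end{proof}

If every payment uses its direct edge, then
\begin{equation}\label{eq:xi}
\xi_e=\begin{cases}0&\text{on free edges},\\ 1&\text{on $u$-to-$v$ edges},\\ 1+2/L&\text{on thin $v$-to-$u$ edges}.\end{cases}
\end{equation}
With elasticity at most $d$, the fees of the paid edges differ by a factor less than two. By Lemma~\ref{lem:graph} the direct edges are then the cheapest paths, so this is an equilibrium. In it the thin channels are overloaded, and the wide channels serve nothing.

\section{The Truncation Heuristic}
The heuristic in \cite{vm} has parameters $\alpha>1$, $\delta\in(0,1]$ and $M>c_{\max}$. It assigns to edge $e$ the weight
\begin{equation}\label{eq:heur}
\Big[z_e+\frac{\delta}{2\alpha c_e}(q_e+q_{\bar e})\Big]^+ .
\end{equation}
We consider the version that routes each payment on one shortest path ($k=1$ in \cite{vm}), and we break ties in favor of fewer hops. Each queue longer than $M$ settles one unit on chain with probability $\delta$ in each slot. Theorem~\ref{thm:main} does not cover this algorithm, because its weights involve both queues and vary with $\delta$. It nevertheless fails for the same reason.

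\begin{theorem}\label{thm:heur}
There is a graph with the following property. For every $\bar\alpha>1$ and $\gamma\in(0,1]$, there are capacities and Poisson arrivals with $\vlam\in\gamma\,\CC$ such that, for all $\alpha\le\bar\alpha$ and all $\delta$ and $M$, the backlog of the heuristic started from $\mathbf 0$ grows linearly with positive probability.
\end{theorem}

Thus the heuristic is not throughput optimal for any fixed $\alpha$, whereas the untruncated algorithm is for every $\alpha>1$ \cite[Theorem~1]{vm}. Theorem~\ref{thm:heur} says nothing about an arbitrarily large $\alpha$ chosen after the demand is known. Its graph is very large, and we have not tried to reduce its size.

\section{Atomic Payments with Finite Balances}
In a deployed network, payments do not wait at intermediate channels, and funds stay locked while a payment is in flight. Algorithm~\ref{alg} can be used there by treating $\q$ as a vector of counters, initially zero, that only determine fees and rebalancing.

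Suppose that a payment is debited from the sending side of each channel in its slot of arrival, and credited to the other side $D$ slots later. By Little's law, a channel that holds $Dc_e$ on each side can carry at most $2c_e$ per slot in total. So this is the collateral that corresponds to $\CC$, and large $D$ means that payments are small relative to the funds.

Rebalancing by $r_{(u,v)}$ means that $u$ pays this amount to $v$ on chain, and $v$ returns it within the channel. In each slot, credits are applied before debits. A side whose balance would be negative deposits the shortfall on chain, and withdraws it as soon as it can.

\begin{proposition}\label{prop:atomic}
Let $\vlam\in\CC$, let $f$ be a fee function satisfying \eqref{eq:cond}, and let $\gamma,\epsilon>0$. There is $\delta$ such that the following holds for all large $D$. If each side of each channel starts with $(c_e+\gamma)D$, then every payment is forwarded whole on a single path when it arrives, and the total on-chain rate, including deposits and withdrawals, is at most $\epsilon$.
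\end{proposition}

\section{Conclusion and Future Work}
We showed that a payment network with inelastic demand and unrestricted paths can reach its capacity region without negative prices. Local timeouts and cheapest path routing suffice, and among log-concave fees they do so on every network exactly when the growth rate vanishes and the elasticity is unbounded. Fees of bounded elasticity, and the truncated MaxWeight heuristic with fixed $\alpha$, can fail at arbitrarily small load.

Several questions remain. Lemma~\ref{lem:bypass} uses detours, so it does not cover restricted sets of paths. Our fees are unbounded, and senders who give up when fees are high would need a different analysis. We also do not know whether steep fees are throughput optimal under the threshold rebalancing rule of \cite{vm}.

\appendix
Throughout the appendix, $\rho=1-\delta$.

\subsection{Preliminary Bounds}\label{app:prelim}
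Let $A(t)=\sum_{i\ne j}a_{ij}(t)$. At most $nA(t)$ units join the queues in slot $t$, so $\E_\q[\Delta\|\q\|]\le n\Lambda-\delta\|\q\|$. From any state, the chain moves to $\mathbf 0$ in one slot with positive probability. By the Foster--Lyapunov theorem it is positive recurrent, with a unique stationary law $\pi$. The equality in \eqref{eq:rate} follows from binomial thinning. The inequality holds because $q_e\ge s_e$ and $\sum_ey_e\ge A$.

Now let $\delta\le1/2$, and take expectations under $\pi$. We have $\|\Delta\q\|\le nA+mc_{\max}+\sum_er_e$, and $\sum_er_e$ is binomial with at most $\|\q\|+nA$ trials. Hence
\begin{equation}\label{eq:jump}
\E_\q\|\Delta\q\|^2\le C(1+\delta\|\q\|)^2 .
\end{equation}
Give each unit its own geometric clock. Every unit in the system has an unexpired clock. So $\|\q\|$ is stochastically dominated by $Z=\sum_{k\ge1}\mathrm{Binomial}(nA_k,\rho^k)$, where the terms are independent and the $A_k$ are copies of $A$. We have $\E[\delta Z]\le K/2$ and $\mathrm{Var}[\delta Z]\le C\delta$. On $\{\delta Z>K\}$, we have $\delta Z\le2(\delta Z-\E[\delta Z])$. Therefore
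\begin{align}
\E\big[(1+\delta\|\q\|)^2\mathbf 1_{\{\delta\|\q\|>K\}}\big]&\le C\delta,\label{eq:tail}\\
\E\|\Delta\q\|^2+\E\Big(\sum_er_e\Big)^2&\le C.\label{eq:jump2}
\end{align}
In particular, $\E\|\q\|^2<\infty$.

Service leaves $\x$ unchanged. A payment from $i$ to $j$ raises $x_i$ and lowers $x_j$ by its value, whatever its path. If $\vlam$ is a circulation, these changes have mean zero, so
\begin{equation}\label{eq:xmean}
\E_\q[\x+\Delta\x]=\rho\,\x .
\end{equation}
By stationarity, $(1-\rho^2)\E[x_u^2]$ equals the mean conditional variance of $\Delta x_u$. Since $\|\Delta\x\|\le2\|\Delta\q\|$, we get from \eqref{eq:jump2} that
\begin{equation}\label{eq:x}
\E\|\x\|^2\le C/\delta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bypass}}
\begin{proof}
Let $\ell=(1-\frac1{2m})\qm$. We claim that if $e=(u,v)$ has $s_e<c_e$, then some path from $u$ to $v$ has all its queues at most $\ell$.

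Let $S$ be the set of agents reachable from $u$ along edges with queues at most $\ell$, and suppose that $v\notin S$. Every edge $e'$ leaving $S$ has $q_{e'}>\ell$, and so $z_{e'}>-\qm/(2m)$. The edge $e$ leaves $S$, so $q_e>\ell\ge c_e$. Since $s_e<c_e$, it follows that $q_{\bar e}<c_e\le\qm/4$. Thus $z_e>\frac34\qm-\qm/(2m)$. At most $m/2$ edges leave $S$, and the imbalances inside $S$ cancel. Hence
\[
\|\x\|\ge\sum_{i\in S}x_i=\sum_{e'\text{ leaving }S}z_{e'}>\frac34\qm-\frac14\qm .
\]
This contradicts the hypothesis and proves the claim.

Let $\mathrm{dist}(i,j)$ be the fee of a cheapest path. Since the fees are positive and all loop-free paths are allowed, it satisfies the triangle inequality. Applying this along the paths of a flow that satisfies \eqref{eq:C} gives
\begin{align*}
\sum_ef(q_e)\E_\q[y_e]&=\sum_{i\ne j}\lambda_{ij}\,\mathrm{dist}(i,j)\\
&\le\sum_{(u,v)\in E}y^*_{(u,v)}\,\mathrm{dist}(u,v).
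\end{align*}
An edge with $s_e=c_e$ contributes at most $s_ef(q_e)$ to the last sum. By the claim, any other edge contributes at most $y_e^*nf(\ell)$. As $\sum_ey^*_e\le n\Lambda$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}
\begin{proof}
Let $F(\ell)=\int_0^\ell f$, and define on $\mathbb{R}_+^E$
\[
U(\q)=F^{-1}\Big(\sum_eF(q_e)\Big).
\]
Since $F$ is increasing and superadditive, $\qm\le U\le\|\q\|\le m\qm$. The gradient $\w$ of $U$ has entries $w_e=f(q_e)/f(U)\in(0,1]$, so $U$ is $1$-Lipschitz for $\|\cdot\|$. The Hessian is
\begin{equation}\label{eq:hess}
\mathrm{diag}\big(f'(q_e)/f(U)\big)-h(U)\,\w\w^{\top}.
\end{equation}
By log-concavity, $F(\ell)/f(\ell)=\int_0^\ell f(\ell-a)/f(\ell)\,da$ is nondecreasing in $\ell$. Hence $f(\qm)/f(U)\ge F(\qm)/F(U)\ge1/m$ for $\q\ne\mathbf 0$, and
\begin{equation}\label{eq:wq}
\langle\w,\q\rangle\ge\qm/m\ge U/m^2 .
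\end{equation}
Put $W=U-4m\|\x\|-2mR$. We bound the drift of $U$ in states with $W>0$. In such states,
\[
\qm>2R\ge4c_{\max},\qquad\|\x\|<\qm/4,\qquad U>4R .
\]

\textbf{Case 1} [$\delta\|\q\|\le K$]: Here $2R<\qm\le K/\delta$. Since $h$ is nonincreasing,
\[
\frac{f((1-\frac1{2m})\qm)}{f(U)}\le e^{-\qm h(\qm)/(2m)}\le B .
\]
We have $\E_\q[\Delta\q]=\rho(\E_\q[\mathbf y]-\mathbf s)-\delta\q$. So Lemma~\ref{lem:bypass} and \eqref{eq:wq} give
\begin{equation}\label{eq:first}
\langle\w,\E_\q[\Delta\q]\rangle\le n^2\Lambda B-\delta U/m^2 .
\end{equation}
Next, we show that
\begin{equation}\label{eq:taylor}
\Delta U\le\langle\w,\Delta\q\rangle+B\|\Delta\q\|^2 .
\end{equation}
If $\|\Delta\q\|>2R$, the remainder is at most $2\|\Delta\q\|\le\|\Delta\q\|^2/R$. Otherwise $U\ge2R$ on the segment from $\q$ to $\q+\Delta\q$. At a point of that segment, an entry $f'(q_e)/f(U)$ in \eqref{eq:hess} is at most $h(R)$ if $q_e\ge R$. If $q_e<R$, it is at most
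\[
h(0)f(R)/f(2R)\le h(0)e^{-Rh(K/\delta)} .
\]
So the Hessian is at most $B$ times the identity, and Taylor's theorem gives \eqref{eq:taylor}. By \eqref{eq:jump}, \eqref{eq:first} and \eqref{eq:taylor},
\[
\E_\q[\Delta U]\le-\delta U/m^2+CB .
\]

\textbf{Case 2} [$\delta\|\q\|>K$]: The Lipschitz property, \eqref{eq:jump} and $U\le\|\q\|$ give
\[
\E_\q[\Delta U]\le-\delta U/m^2+C(1+\delta\|\q\|).
\]

By \eqref{eq:xmean} and Jensen's inequality, $\E_\q[\Delta\|\x\|]\ge-\delta\|\x\|$. Also $W\le U$. Thus, whenever $W>0$, we have $\E_\q[\Delta W]\le-\delta W/m^2+J$, where
\[
J=CB+4m\delta\|\x\|+C(1+\delta\|\q\|)\mathbf 1_{\{\delta\|\q\|>K\}} .
\]
Since $2\sqrt\delta\le\delta R+1/R\le B$, the bounds \eqref{eq:tail} and \eqref{eq:x} give $\E[J^2]\le CB^2$.

In every state,
\[
\Delta\big(([W]^+)^2\big)\le2[W]^+\Delta W+(\Delta W)^2 .
\]
Let $\sigma^2=\E([W]^+)^2$, which is finite. The left side has stationary mean zero, and $\E(\Delta W)^2\le C$ by \eqref{eq:jump2}. The Cauchy--Schwarz inequality gives
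\[
2\delta\sigma^2/m^2\le CB\sigma+C .
\]
Hence $\delta\sigma\le C(B+\sqrt\delta)\le CB$. Finally,
\[
\|\q\|\le mU\le m\big([W]^++4m\|\x\|+2mR\big).
\]
Taking expectations gives $\delta\bar q(\delta)\le CB$. With \eqref{eq:rate}, this proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}
\begin{proof}
Use the network of Section~\ref{sec:fluid} with Poisson arrivals. We first show that the empty state is exponentially unlikely when $\delta$ is small, and then that a small on-chain rate would contradict this. Assume $\delta\le1/2$.

\emph{Step 1: Good states.} For $\tau\ge2$, call a state $\tau$-good if the free edges are empty and $|q_e-\tau\xi_e|\le\tau/L$ on the paid edges, with $\vxi$ as in \eqref{eq:xi}. In such a state, two paid queues differ by a factor of at most
\[
\frac{1+3/L}{1-1/L}\le1+\frac5L .
\]
Their fees differ by a factor of at most $(1+5/L)^d\le e^{5/8}<2$. By Lemma~\ref{lem:graph}, every payment takes its direct edge. Thin channels serve $1$, wide channels serve $0$, and free edges stay empty. On a paid edge,
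\[
q_e(t+1)=\rho\,(q_e(t)+\xi_e)+\zeta_e(t).
\]
Here $\zeta_e(t)$ is the difference of two independent centered variables. One is Poisson with mean $\rho\lambda_e\le3$, and the other is $\mathrm{Binomial}(q_e-s_e,\delta)$.

\emph{Step 2: The chain stays good for a long time.} Let $\tau(0)=\tau_0$, a multiple of $L$ fixed below, and $\tau(t+1)=\rho(\tau(t)+1)$. For $\delta\le1/(4\tau_0)$, this sequence is increasing and
\[
\min\Big\{\tau_0+\frac t4,\ \frac1{4\delta}\Big\}\le\tau(t)\le\frac1\delta .
\]
Start the chain at $\tau_0\vxi$, and let $T$ be the first $t$ at which $\q(t)$ is not $\tau(t)$-good. Before $T$, the binomial variable above has mean at most $2$. So $\E_\q[e^{a\zeta_e}]\le e^{5a^2}$ for $|a|\le1$. For $t\le T$, the deviation $q_e(t)-\tau(t)\xi_e$ equals
\[
X_e(t)=\sum_{k<t}\rho^{t-1-k}\zeta_e(k)\mathbf 1_{\{k<T\}} .
\]
Since $\sum_{j<t}\rho^{2j}\le2\tau(t)$, successive conditioning gives $\E[e^{aX_e(t)}]\le e^{10a^2\tau(t)}$. Take $a=\pm1/(20L)$ and $\kappa=1/(40L^2)$. Markov's inequality yields
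\[
\Prob[T=t]\le2m\,e^{-\kappa\tau(t)} .
\]
Fix $\tau_0$ so that $2m\sum_{t\ge1}e^{-\kappa(\tau_0+t/4)}\le1/4$. Then $\Prob[T\le e^{\kappa/(8\delta)}]\le1/2$ for all small $\delta$.

In the empty state all fees are equal and positive, so payments take their direct edges. The chain therefore moves from $\mathbf 0$ to $\tau_0\vxi$ in one slot with probability at least some $p_0>0$ that does not depend on $\delta$. Good states are nonempty. By Kac's formula for the mean return time, for all small $\delta$,
\begin{equation}\label{eq:pi0}
\pi(\mathbf 0)\le(2/p_0)\,e^{-\kappa/(8\delta)} .
\end{equation}

\emph{Step 3: Conclusion.} Fix $\epsilon\in(0,1/2]$ such that
\[
2\epsilon\big(\Lambda+\log(1/\epsilon)\big)<\kappa/8 .
\]
Suppose that $\bar r(\delta)\le\epsilon$. Then $\bar q(\delta)\le\epsilon/\delta$, so $\pi(\|\q\|\le k)\ge1/2$ for $k=\lceil2\epsilon/\delta\rceil$. From such a state, the system is empty after $k$ slots if nothing arrives and the clocks of all units present expire. Each clock expires with probability $1-\rho^k\ge1-e^{-2\epsilon}\ge\epsilon$. By stationarity,
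\[
\pi(\mathbf 0)\ge\tfrac12\big(e^{-\Lambda}\epsilon\big)^k .
\]
This contradicts \eqref{eq:pi0} for all $\delta$ below some $\delta_0>0$. For $\delta\ge\delta_0$, \eqref{eq:rate} gives $\bar r(\delta)\ge\delta_0\Lambda$. So $\inf_\delta\bar r(\delta)\ge\min\{\epsilon,\delta_0\Lambda\}>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:steep}}
\begin{proof}
Let $h_\infty=\lim h>0$. Take a triangle with capacities $c$, and Poisson arrivals of mean $c$ for all six pairs. Direct routing shows that $\vlam\in\CC$. If $\delta>1/2$, then $\bar r(\delta)\ge3c$ by \eqref{eq:rate}. Let $\delta\le1/2$.

Call a state direct if all six pairs use their direct edge. In a direct state, the largest fee is at most twice the second largest. Since $h\ge h_\infty$, two of the queues are then within $(\log2)/h_\infty$ of each other.

Given a direct state, the six next queue lengths are independent, and each has an independent Poisson summand of mean at least $c/2$. The largest atom of such a variable tends to zero as $c\to\infty$. Fix $c$ so large that the next state is direct with probability at most $1/2$. The stationary probability $\pi_d$ of the direct states satisfies $\pi_d\le\pi_d/2+1-\pi_d$, so $\pi_d\le2/3$.

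In every other state, some pair uses two edges. So the mean total input is at least $6c+c/3$, while the total service is at most $6c$. Hence $\bar r(\delta)\ge c/3$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:flat} and~\ref{prop:steep} show that \eqref{eq:cond} is necessary. Assume \eqref{eq:cond}, and choose $\ell_k$ with $d_k=\ell_kh(\ell_k)\to\infty$. Let
\[
\delta_k=K/\ell_k,\qquad R_k=\ell_k/\sqrt{d_k} .
\]
As $h\le h(0)$, we have $\ell_k\to\infty$ and $R_k\ge\sqrt{d_k}/h(0)\to\infty$. In particular $h(R_k)\to0$. Also $\delta_kR_k=K/\sqrt{d_k}\to0$ and $R_kh(K/\delta_k)=\sqrt{d_k}\to\infty$. So every term of \eqref{eq:B} tends to zero, and $\bar r(\delta_k)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\kappa=\sqrt{\delta\log(1/\delta)}$ and $R=m\kappa/\delta$. For small $\delta$, we have $R\ge2c_{\max}$, the exponential in \eqref{eq:B} equals $\sqrt\delta$, and $B\le C\kappa$. So $\bar r\le C\kappa$ and $\bar q\le C\log(1/\delta)/\kappa$. Choose $\delta$ so that the first bound equals $\epsilon$. Then $\log(1/\delta)=O(\log(1/\epsilon))$, and the claim follows.
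\end{proof}

\subsection{Proof of Theorem~\ref{thm:heur}}
\begin{proof}
\emph{Step 1: The graph.} Start with a path on $k=12^{12}$ vertices, called hubs. Call its edges links, and orient each link from its odd end to its even end. For each link $(u,v)$ in turn, choose two hubs $a,b$ and add the thin channels $ua$, $ab$ and $bv$. Together with the link they form a $4$-cycle, called a gadget.

We require that $a$ and $b$ are at distance more than $10$ from $u$, from $v$ and from each other in the current graph, and that no hub is chosen more than four times. This is always possible. Indeed, fewer than $k/2$ hubs have been chosen four times, and all degrees are at most $12$, so the three excluded balls contain at most $3\cdot12^{11}<k/2$ hubs.

By induction, every cycle of length at most $10$ is a gadget. To see this, consider such a cycle through a new channel. By the distance requirement, it contains all three new channels and an old path from $u$ to $v$. If that path were not the link, it would close a short old cycle with a link that was in no gadget.

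Call a step of a path free if it traverses a link backwards, and paid otherwise. No two consecutive steps are free. Consider a loop-free path that joins two hubs of a gadget and is not contained in it. Part of it closes a non-gadget cycle with at most two edges of the gadget. So the path has at least nine steps, and \emph{at least four of them are paid}.

Finally, replace each link by a path of $N=1000$ wide channels. A loop-free path between hubs traverses each link completely or not at all.

\emph{Step 2: The demand.} Let $\mu=\lceil10^7\bar\alpha\rceil$ and $\nu=\mu/500$. In each gadget, the demand from $u$ to $v$ has rate $\nu$. Across each thin channel, the demand has rate $\mu$ in the direction of $v$ and $\mu+\nu$ in the direction of $u$. This is a circulation. Thin channels have capacity $1$ and wide channels have capacity $\lceil\Lambda/\gamma\rceil$. By \eqref{eq:tree}, $\vlam\in\gamma\,\CC$.

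\emph{Step 3: An event of positive probability.} Fix $\alpha\le\bar\alpha$, $\delta$ and $M$. Let $\beta(t)=\delta\mu t/\alpha$, so that
\begin{equation}\label{eq:beta}
\delta t\le10^{-7}\beta(t),\qquad\beta(t)\le\mu t .
\end{equation}
Let $t_0$ be a large integer and $Y_0=\lceil2\beta(t_0)/N\rceil$.

With positive probability, the first two slots go as follows. In the first, $\mu t_0+2$ units arrive for each thin edge, and nothing else arrives. All weights are zero, so they are routed directly. In the second, only $Y_0$ units from $u$ to $v$ arrive in each gadget. They take the link, which is their only path of weight zero. In the same slot, each thin queue serves one unit and rebalances one. Now every thin queue is $\mu t_0$, every forward wide queue is $Y_0$, and every backward wide queue is empty. Relabel this time as $t_0$.

By the strong law of large numbers, if $t_0$ is large then with probability at least $1/2$ the following hold for all $t\ge t_0$. The arrivals of each pair in $[t_0,t)$ are within $\delta t$ of their mean. Each edge rebalances at most $2\delta t$ units in $[t_0,t)$. We work on this event.

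\emph{Step 4: Induction on $t$.} For a gadget, let $Y(t)$ be $Y_0$ plus the amount routed on its link in $[t_0,t)$. We show that, for all $t\ge t_0$ and all gadgets,
\begin{equation}\label{eq:inv}
1.5\,\beta(t)\le NY(t)\le4\,\beta(t).
\end{equation}
We show at the same time that in each slot of $[t_0,t)$, thin channels serve one unit, payments across thin channels go directly, and payments from $u$ to $v$ stay in their gadget. All this holds at $t_0$. Assume it at $t$, and write $\beta=\beta(t)$ and $Y=Y(t)$.

The backward wide queues are empty, and the forward ones lie in $[Y-2\delta t,Y]$. Wide capacities exceed $100$. So by \eqref{eq:heur} and \eqref{eq:beta}, the forward weight of a link is within $0.03\beta$ of $NY$.

On a thin channel, the means of the three arrival streams cancel in the imbalance, except for the amount sent over the link. Hence
\begin{align*}
|z_e|&\le Y+5\delta t\le0.005\beta,\\
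|q_e+q_{\bar e}-2\mu t|&\le(2\nu+2)t+Y+7\delta t\le0.01\mu t .
\end{align*}
Thus both thin queues are positive, and each thin edge has weight in $[0.99\beta,1.01\beta]$. Every paid step therefore costs at least $0.99\beta$, and a path that leaves its gadget costs at least $3.96\beta$.

For a payment across a thin channel, the other path in the gadget costs at least $1.98\beta$, so the payment goes directly. For a payment from $u$ to $v$, the three thin edges cost between $2.97\beta$ and $3.03\beta$. So it stays in its gadget. It takes the link if $NY\le2.9\beta$, and avoids the link if $NY\ge3.1\beta$.

It remains to check \eqref{eq:inv} at $t+1$. At most $\nu+2\delta(t+1)$ units from $u$ to $v$ arrive in slot $t$, and they are added to $Y$ only if $NY<3.1\beta$. For large $t_0$, this gives the upper bound.

For the lower bound, let $t'\le t$ be the last time with $NY(t')\ge2\beta(t')$. It exists because $t_0$ is such a time. The link was chosen in slots $t'+1,\dots,t$, so
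\[
Y(t+1)\ge Y(t')+\nu(t-t')-2\delta(t+1).
\]
Since $N\nu=2\mu\ge2\delta\mu/\alpha$, we get
\[
NY(t+1)\ge2\beta(t)-2N\delta(t+1)\ge1.5\,\beta(t+1).
\]
This completes the induction. Each thin channel then has backlog at least $1.99\mu t$ for all $t\ge t_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:atomic}}
\begin{proof}
Let $b_e(t)$ be the balance on the sending side of $e$ after slot $t$, not counting deposits. Let $I$ be the last $D$ slots up to and including $t$. Then
\[
b_e(t)=(c_e+\gamma)D-z_e(t+1)-\sum_{k\in I}y_{\bar e}(k).
\]
By \eqref{eq:q}, the sum is at most $q_{\bar e}(t+1)+Dc_e+\sum_{k\in I}r_{\bar e}(k)$. Hence
\[
b_e(t)\ge\gamma D-q_e(t+1)-\sum_{k\in I}r_{\bar e}(k).
\]
By the ergodic theorem, long run averages equal stationary expectations. In stationarity, Markov's inequality gives
\[
\Prob[b_e<0]\le\frac{\bar q(\delta)/D+\bar r(\delta)}{\gamma}.
\]
The deposit is $[-b_e]^+$. It changes by at most $|\Delta b_e|$, and only if $b_e$ is negative before or after the slot. By \eqref{eq:jump2}, $\E|\Delta b_e|^2\le C$ for all $D$ and all $\delta\le1/2$. By the Cauchy--Schwarz inequality, the total on-chain rate is at most
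\[
\bar r(\delta)+C\sqrt{\big(\bar q(\delta)/D+\bar r(\delta)\big)/\gamma}\,.
\]
Choose $\delta\le1/2$ with $\bar r(\delta)$ sufficiently small, as in the proof of Theorem~\ref{thm:main}, and then take $D$ large.
\end{proof}
\end{document}
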